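# Sharp Convergence Rates for the Cascade of Tree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graphical model can be approximated by a cascade of trees. Each stage fits a Chow-Liu tree to the residual covariance matrix and divides out a square root of the fitted matrix. Tafaghodi Khajavi and Kuh, who introduced this method, proved that the Kullback-Leibler (KL) divergence $D_k$ after $k$ stages has a limit, and conjectured that the limit is zero.

We prove the conjecture for every choice of square roots and determine the worst-case number of stages needed to reduce the divergence from $D$ to $\varepsilon$ on $n$ nodes. For arbitrary square roots this number is $(n+O(1))\,(2D+\frac12\log\frac1\varepsilon+O(1))$. For the sparse Cholesky factors used in the algorithm, convergence is quadratic with a constant independent of the dimension: $D_{k+n-1}\le 200D_k^2$. The worst-case number of stages is then $\Theta\big(n(D+\log\log\frac1\varepsilon)\big)$. The lower bound comes from a family of covariance matrices on which the greedy algorithm can be followed exactly.

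## I. Introduction

Inference in a large Gaussian graphical model is expensive unless the graph is simple. Trees are the standard simplification, since message passing on a tree is exact and the Chow-Liu algorithm finds the best tree efficiently [3], [4]. A single tree is often too coarse, however. Tafaghodi Khajavi and Kuh [1], [2] therefore proposed to treat the fitted tree as a linear transformation, remove it, and fit another tree to what remains. Every stage adds to the cost of the model, so we would like to know how many stages a given accuracy requires.

The main theorem of [1] says that the KL divergence of this greedy cascade decreases to a finite limit. It gives no rate, and the statement that the limit is zero is left as a conjecture. The same paper shows that a cascade of $n-1$ stars is exact, but those stars are not the trees that the greedy algorithm selects.

The closest quantitative results come from numerical linear algebra. Steinerberger [6] and Detherage and Shah [7] studied the process that repeatedly orthogonalizes a random pair among $n$ unit vectors. The potential function of [7] is our KL divergence, and Appendix A of [7] extends the analysis to random rooted forests. For random spanning trees it gives $O(n(D+\log\frac1\varepsilon))$ stages. The Chow-Liu tree gains at least as much as a random tree, so their one-step estimate already implies the conjecture for Cholesky factors, with the same bound, although we have not seen this connection made. A later paper [8] gives a geometric rate for a wide class of factorizations, with a bound that depends on the condition number instead of $D$. That analysis is for uniformly random pivots and does not cover the greedy choice. A related linear dependence of depth on dimension is known for Gaussianization with random rotations [11].

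Another related subject is Jacobi's eigenvalue method, which is ultimately quadratically convergent under greedy pivoting [9], [10]. We take from that literature the observation that an annihilated entry can only be refilled by second-order terms.

Our purpose is to find the true rate of the greedy cascade. For arbitrary decompositions, which is the setting of the theorem and conjecture in [1], we sharpen the argument of [7] and show that the resulting geometric rate is optimal, including its leading constant. For the Cholesky algorithm we replace $\log\frac1\varepsilon$ by $\log\log\frac1\varepsilon$, and we prove a lower bound that matches in $n$, $D$ and $\varepsilon$ simultaneously.

Section II reviews tree approximation and the cascade. Section III treats arbitrary decompositions. Section IV treats the Cholesky algorithm and contains the main result, Theorem 6. Section V concludes, and the longer proofs are in the appendices.

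*Notation:* Logarithms are natural unless a base is shown, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1$ is the all-ones vector. We write $\mathcal D(A\|B)$ for the KL divergence between $\mathcal N(0,A)$ and $\mathcal N(0,B)$. Throughout, $n\ge2$ and $\Sigma$ is an $n\times n$ positive definite matrix with unit diagonal.

## II. Gaussian Tree Approximation and Its Cascade

### A. The Chow-Liu tree

Let $\Delta$ be positive definite with correlation coefficients $\rho_{ij}$, and let $\mathcal T$ be a spanning tree. The tree approximation $\Sigma_{\mathcal T}$ agrees with $\Delta$ on the diagonal and on the edges of $\mathcal T$, and its inverse vanishes elsewhere [4]. It satisfies
$$\operatorname{tr}(\Delta\Sigma_{\mathcal T}^{-1})=n,\qquad \det\Sigma_{\mathcal T}=\prod_i\Delta_{ii}\prod_{\{i,j\}\in\mathcal T}(1-\rho_{ij}^2).\tag{1}$$

A *Chow-Liu tree* minimizes $\mathcal D(\Delta\|\Sigma_{\mathcal T})$. Equivalently, it is a maximum spanning tree for the weights $|\rho_{ij}|$, or for any strictly increasing function of them [3].

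We use the standard *path criterion*. A spanning tree is maximum if and only if each non-tree edge weighs no more than every edge on the tree path between its ends. If all these inequalities are strict, the maximum spanning tree is unique.

### B. The cascade as a transformation

**Definition 1** ([1]). A *cascade* starts from $\Delta_0=\Sigma$. Stage $k$ takes a Chow-Liu tree $\mathcal T_k$ of $\Delta_{k-1}$ and any square matrix $C_k$ with $C_kC_k^T=\Sigma_{\mathcal T_k}$, and sets $\Delta_k=C_k^{-1}\Delta_{k-1}C_k^{-T}$. The model after $k$ stages is $\Sigma_{\mathcal M_k}=(C_1\cdots C_k)(C_1\cdots C_k)^T$. ∎

By (1), $\operatorname{tr}\Delta_k=n$. The KL divergence is invariant under invertible linear maps, so
$$D_k:=\mathcal D(\Sigma\|\Sigma_{\mathcal M_k})=\mathcal D(\Delta_k\|I)=-\tfrac12\log\det\Delta_k .$$
In particular, $D_0=-\frac12\log\det\Sigma$.

**Definition 2.** In a *Cholesky cascade*, each tree is given a root, and $C_k$ is the Cholesky factor for an ordering in which each node $i$ comes after its parent $p(i)$. ∎

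This is the greedy algorithm of [1]. Its stages have a simple regression form (see also [5]). If $\Delta_{k-1}$ is the Gram matrix of unit vectors $x_1,\dots,x_n$, then $\Delta_k$ is the Gram matrix of the unit vectors
$$x_i'=\frac{x_i-\rho_{i\,p(i)}\,x_{p(i)}}{\sqrt{1-\rho_{i\,p(i)}^2}},\qquad x'_{\rm root}=x_{\rm root}.\tag{2}$$
Indeed, the matrix $Q$ of this map is triangular with positive diagonal in the chosen order. It turns the tree model into its independent standardized innovations, so $Q\Sigma_{\mathcal T_k}Q^T=I$.

**Remark:** When some tree edges have weight zero, [1] deletes them and roots each piece separately. All results below also hold with that convention.

**Definition 3.** $N_{\rm any}(n,D,\varepsilon)$ is the least $k$ such that $D_k\le\varepsilon$ for every cascade on $n$ nodes with $D_0\le D$. The same quantity for Cholesky cascades is $N_{\rm Chol}(n,D,\varepsilon)$. ∎

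## III. Convergence Rate for Arbitrary Decompositions

We first introduce a scale on which every stage makes a fixed amount of progress.

**Definition 4.** Let $\psi(\lambda)=-\lambda-\log(1-\lambda)=\sum_{r\ge2}\lambda^r/r$. For $D\ge0$, let $\lambda=\lambda(D)\in[0,1)$ solve $\psi(\lambda)=2D$, and put
$$\Lambda(D)=\log\frac{\lambda}{1-\lambda},\qquad\Lambda(0)=-\infty.\quad∎$$

Direct calculation gives
$$\Lambda'(D)=\frac2{\lambda^2},\qquad \Lambda(D)=2D+\lambda+\log\lambda\le 2D+1,\qquad D\le\tfrac14e^{2\Lambda(D)}.\tag{3}$$
Also $\Lambda(D)=2D+O(1)$ for $D\ge1$, and $\Lambda(D)=\frac12\log D+O(1)$ for $0<D\le1$.

**Lemma 1.** *Let $R$ be a positive definite correlation matrix, $\hat D=-\frac12\log\det R$ and $a=\|R-I\|_F$. Then*

*(a) $\hat D\ge\dfrac{a^2}{4(1+a)}$;*

*(b) if $a<1$, then $\hat D\le\frac12\psi(a)\le\dfrac{a^2}{4(1-a)}$.*

*In particular, $a\ge\lambda(\hat D)$ in all cases.*

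*Proof.* The eigenvalues $\mu_i$ of $R-I$ lie in $(-1,a]$ and sum to zero. Hence $2\hat D=\sum_i(\mu_i-\log(1+\mu_i))$. Each term equals $\int_0^{\mu_i}\frac{x}{1+x}\,dx\ge\frac{\mu_i^2}{2(1+a)}$, which gives (a). For (b), expand the logarithm and use $\sum_i|\mu_i|^r\le a^r$ for $r\ge2$. ∎

**Theorem 2 (Geometric convergence).** *Every cascade satisfies $\Lambda(D_{k+1})\le\Lambda(D_k)-1/n$. Consequently*
$$D_k\le\tfrac14\exp\left(4D_0+2-2k/n\right)\longrightarrow0.\tag{4}$$

*Proof.* Let $R$ be the correlation matrix of $\Delta_k$, with $\hat D$ and $a$ as in Lemma 1. Since $\operatorname{tr}\Delta_k=n$, the diagonal entries of $\Delta_k$ have product at most one. Thus $\hat D\le D_k$. By (1),
$$D_{k+1}=\hat D+\tfrac12\sum_{\{i,j\}\in\mathcal T_{k+1}}\log(1-\rho_{ij}^2)\le\hat D-\tfrac12\sum_{\{i,j\}\in\mathcal T_{k+1}}\rho_{ij}^2.\tag{5}$$
For the weights $\rho_{ij}^2$, the $n$ stars have average weight $a^2/n$, and the Chow-Liu tree weighs at least this much. Lemma 1 now gives $\hat D-D_{k+1}\ge\lambda(\hat D)^2/(2n)$.

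If $D_{k+1}=0$ there is nothing to prove. Otherwise, since $\Lambda'\ge2/\lambda(\hat D)^2$ on $(0,\hat D]$, we get $\Lambda(D_{k+1})\le\Lambda(\hat D)-1/n\le\Lambda(D_k)-1/n$. Finally, (4) follows from (3). ∎

**Remark:** Theorem 2 proves the conjecture of [1] for every decomposition, including the SVD. The comparison of the gain with $\|R-I\|_F^2$, and of that norm with the determinant, follows [7]. In terms of $\lambda$ the bound is a logistic law, similar to the one predicted heuristically in [6] for small singular values.

**Theorem 3 (The geometric rate is sharp).** *For every $n\ge4$ and $D>0$ there is a cascade with $D_0=D$ and*
$$\Lambda(D_k)\ge\Lambda(D_0)-\frac{k+1}{n-3}\qquad\text{for all }k.$$

*Proof.* See Appendix A. ∎

For $0<\varepsilon<D$, put $L=\Lambda(D)-\Lambda(\varepsilon)$. Theorems 2 and 3 give
$$(n-3)L-1\le N_{\rm any}(n,D,\varepsilon)\le nL+1 .$$
When $\varepsilon\le1\le D$, we have $L=2D+\frac12\log\frac1\varepsilon+O(1)$.

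## IV. The Cholesky Algorithm

### A. Quadratic convergence and its limits

The slow cascade of Theorem 3 uses its square roots to spread the residual correlation over all edges after each stage. The Cholesky factor leaves a removed edge small, so the greedy algorithm moves on to other edges.

**Theorem 4 (Quadratic convergence).** *Every Cholesky cascade, with any roots and any tie-breaking, satisfies*
$$D_{k+n-1}\le200\,D_k^2\qquad\text{for all }k\ge0.$$

*Proof.* See Appendix B. ∎

**Remark:** The number $n-1$ cannot be reduced. Fix $n\ge3$ and take $\Sigma=I+\delta A$, where $A_{ii}=0$, $A_{ij}=n-\min(i,j)$ for $i\ne j$, and $\delta\to0^+$. Let $A^{(k)}$ be $A$ with its first $k$ rows and columns set to zero. Then $\Delta_k=I+\delta A^{(k)}+O(\delta^2)$ for $k\le n-2$, by induction. Indeed, the edges $\{k+1,j\}$ with $j>k+1$ are heavier than all others, so the next tree contains them and no other edge inside $\{k+1,\dots,n\}$. To first order, (2) only deletes the tree entries. Hence $D_{n-2}\sim\delta^2/2$, which has the same order as $D_0$.

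The next theorem shows that the convergence is no faster than doubly exponential, and that it can be preceded by order $nD$ slow stages.

**Theorem 5 (Lower bound).** *Let $n\ge4$, $m=\lfloor n/2\rfloor-1$, $D\ge1$, and let $K\ge0$ be an integer. There is a $\Sigma$ with $D_0\le D$ for which the Cholesky cascade that always uses node 1 as its root satisfies, under any tie-breaking,*
$$D_K>\exp\left(-e^{\,5-2D+2K/m}\right).$$

*Proof.* See Appendix C. ∎

### B. Complexity of the algorithm

**Theorem 6 (Worst-case number of stages).** *For $n\ge4$, $D\ge3$ and $0<\varepsilon\le1/e$,*
$$\frac{\lfloor n/2\rfloor-1}{2}\Big(2D+\log\log\frac1\varepsilon-5\Big)<N_{\rm Chol}(n,D,\varepsilon)\le n\Big(2D+\log_2\log\frac1\varepsilon+5\Big).$$
*Thus $N_{\rm Chol}=\Theta\big(n(D+\log\log\frac1\varepsilon)\big)$, with absolute constants.*

*Proof.* Let $k_0=\lceil n(2D+\frac72)\rceil$. By (4), $200D_{k_0}\le50e^{-5}<1/e$. Theorem 4 then gives $200D_{k_0+j(n-1)}\le\exp(-2^j)$ for all $j\ge0$. Taking $j=\lceil\log_2\log\frac1\varepsilon\rceil$ proves the upper bound.

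For the lower bound, let $K$ be the integer part of the left side. Theorem 5 gives a cascade with $D_K>\varepsilon$. ∎

A maximum spanning tree and the update (2) of the Gram matrix each take $O(n^2)$ arithmetic operations. The total cost is therefore $O(n^3(D+\log\log\frac1\varepsilon))$.

### C. Example with 3 nodes

Both terms of Theorem 6 can be seen in a small case. Let $\rho_{12}=0$, $\rho_{13}=-a$ and $\rho_{23}=-b$, with $a,b>0$ and $a^2+b^2<1$. The Chow-Liu tree is the path $1,3,2$. With root 1, a stage produces a matrix of the same form, with nodes 2 and 3 exchanged and
$$a'=\frac{ab}{\sqrt{1-b^2}},\qquad b'=\frac{aa'}{\sqrt{1-a^2}}.$$
The cascade never terminates, and near $a=b=0$ it converges faster than geometrically. The map also has the singular fixed point $a=b=1/\sqrt2$. Near that point the divergence is arbitrarily large, while a stage gains only about $\log2$. Appendix C extends this example to $n$ nodes.

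## V. Conclusion

The greedy cascade of trees converges to the true distribution for every decomposition. Its worst-case number of stages is about $n(2D+\frac12\log\frac1\varepsilon)$ for arbitrary square roots, and of order $n(D+\log\log\frac1\varepsilon)$ for Cholesky factors. The Cholesky factor was chosen in [1] for its sparsity, and these results show that it also guarantees a faster type of convergence.

Some questions remain open. For large parameters, the two sides of Theorem 6 differ by a factor between 4 and 6. Theorem 5 uses a fixed root, and we do not know whether adaptively chosen roots improve the worst case. Theorem 3 uses specially chosen square roots, so it does not determine the rate of the SVD in particular.

## Appendix A: Proof of Theorem 3

For $0<w<1/(n-1)$, put
$$R(w)=(1+w)I-w\mathbf 1\mathbf 1^T,\qquad\nu=(n-1)w,\qquad r(w)=\frac{\nu}{1-\nu}.$$
Let $\delta=1/(n-2)$. We claim that if $\Delta_k$ has correlation matrix $R(w)$, then the next stage can be chosen so that $\Delta_{k+1}$ has correlation matrix $R(\tilde w)$ with $r(\tilde w)\ge(1-\delta)r(w)$.

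Every spanning tree is a Chow-Liu tree of $R(w)$. Take a star rooted at its center. The Cholesky factor rescales the variances to one and applies (2). This leaves one independent node and $n-1$ nodes with mutual correlation $-w/(1-w)$. The eigenvalues of the result are $(1-w)^{-1}$ times
$$1-w,\qquad1-\nu,\qquad1\ \ (n-2\text{ times}).\tag{6}$$
We may multiply the factor on the right by any orthogonal matrix. Hence $\Delta_{k+1}$ can be $M/(1-w)$ for any symmetric $M$ with spectrum (6).

Let $f(\theta)=n\theta^2-(n+w)\theta+1$ and $\theta_0=1-(1-w)\delta$, so that $\theta_0>w$. We have $f(1)=1-w>0$ and
$$f(\theta_0)=(1-w)\big[1-n\delta(1-\delta)-w\delta(n\delta-1)\big]\le0,$$
because $n(n-3)\ge(n-2)^2$ for $n\ge4$. So $f$ has a root $\theta\in[\theta_0,1)$. Set
$$\beta=\theta w,\quad\sigma=w/\theta,\quad S=\operatorname{diag}(\sqrt{1-\sigma},1,\dots,1),\quad M=S(I-\beta\mathbf 1\mathbf 1^T)S.$$
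The matrix $I-M=\sigma e_1e_1^T+\beta(S\mathbf 1)(S\mathbf 1)^T$ has rank two. Its nonzero eigenvalues have sum $\sigma+\beta(n-\sigma)=nw$ and product $(n-1)\sigma\beta=(n-1)w^2$. They are therefore $w$ and $\nu$, and $M$ has spectrum (6).

The correlation matrix of $M$ is $R(\tilde w)$ with $\tilde w=\beta/(1-\beta)$. Computing $\det M$ in two ways gives $(1-\sigma)(1-n\beta)=(1-w)(1-\nu)$. Thus $n\beta<1$ and
$$r(\tilde w)=\frac{(n-1)\beta}{1-n\beta}=\frac{\theta-w}{1-w}\,r(w)\ge(1-\delta)\,r(w),$$
which proves the claim.

Next,
$$-\log\det R(w)=\psi(\nu)+(n-1)\big(w-\log(1+w)\big),$$
and the last term lies between $0$ and $\nu^2/(2(n-1))$. By the formula for $\Lambda'$ in (3),
$$\log r(w)\le\Lambda\big(-\tfrac12\log\det R(w)\big)\le\log r(w)+\frac1{2(n-1)}.$$

Choose $w_0$ so that $\Sigma=R(w_0)$ has $D_0=D$, and apply the claim repeatedly to obtain $w_1,w_2,\dots$. As in the proof of Theorem 2, $D_k\ge-\frac12\log\det R(w_k)$. Since $\log(1-\delta)\ge-1/(n-3)$,
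$$\Lambda(D_k)\ge\log r(w_0)-\frac k{n-3}\ge\Lambda(D_0)-\frac{k+1}{n-3}.\qquad∎$$

## Appendix B: Proof of Theorem 4

Each $\Delta_k$ has unit diagonal, so we may take $k=0$. The divergence never increases, so we may also assume $D_0\le1/200$. Put $a=\|\Delta_0-I\|_F$ and $d=\det\Delta_0\ge e^{-0.01}$. Lemma 1(a) gives
$$a\le0.152,\qquad a^2\le4.608\,D_0.\tag{7}$$

**Elementary operations.** We run (2) without normalizing. Let $H$ be the Gram matrix of the current vectors $y_1,\dots,y_n$, initially $H=\Delta_0$. The operation $i\leftarrow j$ replaces $y_i$ by $y_i-(H_{ij}/H_{jj})y_j$.

A stage performs one operation for each tree edge. Edges of weight zero go first and change nothing. The remaining operations $i\leftarrow p(i)$ follow in order of decreasing depth, so that each uses vectors not yet changed in that stage. After stage $t$, the correlation matrix of $H$ is $\Delta_t$.

The operations preserve $\det H=d$ and do not increase any $H_{ii}$. By Hadamard's inequality, at all times
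$$d\le H_{ii}\le1,\qquad H_{ii}H_{jj}\ge d\quad(i\ne j).\tag{8}$$

The operation $i\leftarrow j$ sets $H_{ij}$ to zero. For each $l\ne i,j$, it adds $-H_{ij}H_{jl}/H_{jj}$ to $H_{il}=H_{li}$. We call the absolute value of this term the *fill* received by $\{i,l\}$. No other off-diagonal entry changes.

**The total fill is of second order.** Define three nonnegative matrices with zero diagonal:

- $A_{ij}=|(\Delta_0)_{ij}|$;
- $P_{ij}$ is the total fill received so far by $\{i,j\}$;
- $V_{ij}$ is the sum of the values $|H_{ij}|$ removed so far by operations $i\leftarrow j$.

By induction on the operations,
$$|H_{ij}|+V_{ij}+V_{ji}\le A_{ij}+P_{ij}\qquad(i\ne j).\tag{9}$$
We claim that at all times
$$\|P\|_F\le3.2\,a^2.\tag{10}$$

Suppose (10) holds just before some operation, and let $B=A+P$ at that moment. Let $P'$ and $V'$ be the matrices just after the operation. By (9), $V'+V'^T\le B$ entrywise, so $\|V'\|_F\le\|B\|_F/\sqrt2$.

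Since $P$ only grows, (9) also shows that every off-diagonal value $|H_{jl}|$ used by this or an earlier operation is at most $B_{jl}$. Summing all fills and using (8) gives $P'\le(V'B+BV'^T)/d$ entrywise. By (7),
$$\|P'\|_F\le\frac{\sqrt2}{d}\|B\|_F^2\le1.43\,(1+3.2a)^2a^2\le3.2\,a^2 .$$
This proves (10).

**After $n-1$ stages each row is bounded by its fill.** From now on, $P$ is the total fill after $n-1$ stages. Fix a node $i$. By the path criterion, the tree of stage $t$ contains an edge $\{i,j_t\}$ of largest weight among all edges at $i$. Let $h_t=|H_{ij_t}|$ at the start of stage $t$. At that moment, by (8),
$$|H_{il}|\le h_t/\sqrt d\qquad\text{for all }l\ne i.\tag{11}$$

Let $S=\{j_1,\dots,j_{n-1}\}$, and let $U$ be the set of nodes outside $S\cup\{i\}$. Put
$$\alpha^2=\sum_{j\in S}P_{ij}^2,\qquad\beta^2=\sum_{l\in U}P_{il}^2.$$
Each $H_{ij}$ with $j\in S$ has been set to zero at some time, so its final absolute value is at most $P_{ij}$.

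Call $t$ a *repeat* if $j_t=j_{t'}$ for some $t'<t$. The number of repeats is $n-1-|S|=|U|$. For a repeat $t$, take the largest such $t'$. The entry $H_{ij_t}$ was set to zero in stage $t'$, so $h_t$ is at most the fill it received in stages $t',\dots,t-1$. For a fixed partner $j$, these ranges of stages are disjoint. Hence
$$\sum_{t\text{ repeat}}h_t^2\le\sum_{j\in S}\Big(\sum_{t\text{ repeat},\ j_t=j}h_t\Big)^2\le\alpha^2.$$

If $U$ is nonempty, some repeat $t$ therefore has $|U|h_t^2\le\alpha^2$. By (11), the vector $(H_{il})_{l\in U}$ has norm at most $\alpha/\sqrt d$ at the start of that stage. Later fill increases this norm by at most $\beta$. Whether or not $U$ is empty, after $n-1$ stages we have
$$\sum_{l\ne i}H_{il}^2\le\alpha^2+\Big(\frac\alpha{\sqrt d}+\beta\Big)^2\le\frac3d\sum_lP_{il}^2 .$$

**Conclusion.** Sum over $i$ and use (7), (8) and (10):
$$\|\Delta_{n-1}-I\|_F^2\le\frac3{d^2}(3.2)^2(4.608)^2D_0^2\le666\,D_0^2<0.13^2 .$$
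Lemma 1(b) gives $D_{n-1}\le666D_0^2/(4\cdot0.87)\le200D_0^2$. ∎

## Appendix C: Proof of Theorem 5

We construct a sequence of updates (2) along prescribed trees, and then verify that these are the Chow-Liu trees. Let $q=2m+1$. The construction uses $q+1$ nodes. If $n$ is odd, we make the remaining node independent of the others. In the final construction all other tree edges have positive weight, so this node is always a leaf on an edge of weight zero and has no effect.

**Step 1: A sequence of vectors.** Put
$$\ell=e^{-2D},\qquad\zeta_*=\frac1{\sqrt{m(m+1)}},\qquad z_1=\dots=z_q=\sqrt{\zeta_*e^{-\ell}},\qquad z_0=\tau,$$
where $\tau\ge0$ is small. Call a set of indices *good* if the corresponding vectors $u_i$ are linearly independent unit vectors and, for distinct $i,j$ in the set,
$$\langle u_i,u_j\rangle=\begin{cases}-z_iz_j,&i-j\text{ odd},\\0,&i-j\text{ even}.\end{cases}\tag{12}$$

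On $\{0,\dots,q\}$, this prescribed Gram matrix has eigenvalues $1\pm\sqrt g$ and otherwise $1$, where $g=(\sum_{i\text{ odd}}z_i^2)(\sum_{i\text{ even}}z_i^2)$. At $\tau=0$ we have $g=e^{-2\ell}<1$. So for small $\tau$ we can choose $u_0,\dots,u_q$ to make this set good.

For $s\ge1$, let $W_s=\{0\}\cup\{s,\dots,s+2m\}$. Let $J_s$ be the set of members of $W_s$ whose parity is opposite to that of $s$, and put $B_s=\sum_{j\in J_s}z_j^2$. Define
$$u_{s+q}=\frac{u_s+z_s\sum_{j\in J_s}z_ju_j}{\sqrt{1-z_s^2B_s}},\qquad z_{s+q}=\frac{z_sB_s}{\sqrt{1-z_s^2B_s}}.\tag{13}$$

Suppose $W_s$ is good. The $u_j$ with $j\in J_s$ are orthonormal, so the first numerator is the component of $u_s$ orthogonal to them. Its squared norm is $1-z_s^2B_s$, which is positive by independence. The index $s+q$ has the parity of the members of $J_s$, and $u_{s+q}$ is orthogonal to their vectors. For every other $i\in W_s\setminus\{s\}$, (12) gives $\langle u_i,u_{s+q}\rangle=-z_iz_{s+q}$. Replacing $u_s$ by $u_{s+q}$ preserves the span, so $W_{s+1}$ is good. By induction, every $W_s$ is good.

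**Step 2: The stages.** Fix $k\ge0$ and put $t=2k+2m$. Call the indices $2k+1,\dots,t+1$ *active*. For active $s\le t$, let $J_s^k=\{j\in J_s:j<t\}$. This set consists of the $j$ of opposite parity with $s<j<t$, together with $0$ when $s$ is odd. Let $J_{t+1}^k=\emptyset$. For active $s$, put
$$y_s=u_s+z_s\sum_{j\in J_s^k}z_ju_j,\qquad b_s=\sum_{j\in J_s^k}z_j^2,\qquad\xi_s=\frac{z_s}{\|y_s\|}=\frac{z_s}{\sqrt{1-z_s^2b_s}}.$$
Thus $y_s$ is the component of $u_s$ orthogonal to all $u_j$ with $j\in J_s^k$. In particular, $y_t=u_t$ and $y_{t+1}=u_{t+1}$.

Node 1 always carries $u_0$. The other $q$ nodes correspond to the residues modulo $q$, and the node of the active index $s$ carries $y_s/\|y_s\|$. Let $\Delta_k$ be the Gram matrix of these vectors, and let $\Sigma=\Delta_0$.

Define a tree rooted at index $0$ by
$$p(t+1)=0,\qquad p(s)=t+1\ \text{ for even active }s,\qquad p(s)=t\ \text{ for odd active }s<t.\tag{14}$$
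For each active $s$, the parent carries $u_{p(s)}$, and
$$J_s^k\cup\{p(s)\}=\{j\in J_s:j<t+2\}.$$
The vectors indexed by $J_s$ are orthonormal, so (2) makes $y_s$ orthogonal to one more of them. For $s=2k+1$ and $s=2k+2$, this exhausts $J_s$ and yields $u_{t+2}$ and $u_{t+3}$. For the other $s$, it replaces $J_s^k$ by $J_s^{k+1}$. Hence the update (2) along (14) maps $\Delta_k$ to $\Delta_{k+1}$.

**Step 3: The scalar recursion at $\tau=0$.** Write $\zeta_s=z_s^2$. By (13),
$$\zeta_{s+q}=\frac{\zeta_sB_s^2}{1-\zeta_sB_s},\qquad B_s=\zeta_{s+1}+\zeta_{s+3}+\dots+\zeta_{s+2m-1}.$$
The right side of the recursion increases in both $\zeta_s$ and $B_s$. Also $\zeta_{q+1}<\zeta_q=\dots=\zeta_1$, because $m(m+1)\zeta_1^2<1$. By induction,
$$z_1\ge z_2\ge z_3\ge\cdots>0.\tag{15}$$

Write $\zeta_s=\zeta_*e^{-\ell_s}$ and $\gamma=1+1/m$. We claim that
$$\ell_s\le\ell\gamma^{s-1}.\tag{16}$$
This holds for $s\le q$. For the induction step, let $\bar\ell$ be the mean of $\ell_{s+1},\ell_{s+3},\dots,\ell_{s+2m-1}$, and let $x=\ell_s+\bar\ell$. The arithmetic-geometric mean inequality gives $B_s\ge m\zeta_*e^{-\bar\ell}$. Hence
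$$\zeta_sB_s^2\ge\frac m{m+1}\zeta_*e^{-\ell_s-2\bar\ell},\qquad1-\zeta_sB_s\le1-\frac{e^{-x}}{m+1}\le\frac{m+x}{m+1}\le\frac m{m+1}e^{x/m}.$$
It follows that $\ell_{s+q}\le\gamma\ell_s+(1+\gamma)\bar\ell$. Summing a geometric series, the induction hypothesis gives $(1+\gamma)\bar\ell\le\ell\gamma^s(\gamma^{2m}-1)$. Therefore $\ell_{s+q}\le\ell\gamma^{s+2m}$, which proves (16).

**Step 4: The prescribed trees are the Chow-Liu trees.** For any small $\tau\ge0$ and active $s<s'$, we expand $\langle y_s,y_{s'}\rangle/(z_sz_{s'})$ using (12).

- If $s$ and $s'$ have equal parity, then $J_{s'}^k\subseteq J_s^k$, and the value is $0-b_{s'}-b_s+b_{s'}=-b_s$.
- If they have opposite parity and $s'<t$, then $s'\in J_s^k$, and the value is $-1+1-b_sb_{s'}=-b_sb_{s'}$.
- If they have opposite parity and $s'\ge t$, then $s'=p(s)$, and the value is $-1$.

Put $\eta_s=\xi_sb_s$. The absolute correlations in $\Delta_k$ are then as follows.

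| Pair | Weight |
|---|---|
| tree edge $\{s,p(s)\}$, $s\le t$ | $\xi_sz_{p(s)}$ |
| $s<s'$ of equal parity | $\eta_s\xi_{s'}$ |
| $s<s'<t$ of opposite parity | $\eta_s\eta_{s'}$ |
| tree edge $\{0,t+1\}$ | $\tau z_{t+1}$ |
| $\{0,s\}$, $s\le t$ | $\tau\eta_s$ for even $s$, and $0$ for odd $s$ |

First take $\tau=0$. For active $s\le t$ we have $b_s<B_s$ and $s+q\ge t+2$. So (13) and (15) give
$$\eta_s<z_{s+q}\le z_{t+1}.\tag{17}$$
Every tree edge between active indices has weight at least $z_{t+1}^2$. By (17), a non-tree pair of opposite parity has strictly smaller weight.

A pair $s<s'$ of equal parity is joined in the tree through the index $c\in\{t,t+1\}$ of the other parity. The two edges of this path have weights $\xi_sz_c$ and $\xi_{s'}z_c$. Since $z_s\ge z_{s'}$ and $b_s\ge b_{s'}$, we have $\xi_s\ge\xi_{s'}$. Both weights are therefore at least $\xi_{s'}z_{t+1}>\eta_s\xi_{s'}$.

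Only finitely many strict inequalities are involved for $k<K$, and all quantities are continuous in $\tau$. So the strict path inequalities between active indices, and the inequalities $\eta_s<z_{t+1}$, persist for all sufficiently small $\tau>0$. For such $\tau$, the edge $\{0,t+1\}$ is the lightest tree edge, and it is strictly heavier than every other edge at $0$. By the path criterion, (14) is the unique Chow-Liu tree in each of the first $K$ stages.

**Step 5: The divergence.** We estimate $D_k=-\frac12\log\det\Delta_k$ at $\tau=0$. For $k=0$, the $y_s$ arise from the $u_s$ by a unit triangular transformation, and $\|y_s\|\le1$. Since $\ell<1/2$,
$$\det\Delta_0\ge1-e^{-2\ell}>\ell,\qquad\text{so}\qquad D_0<D.$$

Relation (5) holds for any spanning tree, and here $\hat D=D_k$. The update from $\Delta_k$ to $\Delta_{k+1}$ uses $2m$ edges of weight at least $\zeta_{2k+2m+1}$. Hence $D_k-D_{k+1}\ge m\zeta_{2k+2m+1}^2$. Summing over $k=K,\dots,K+m$ and using (15) and (16), we obtain
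$$D_K\ge m(m+1)\zeta_{2K+4m+1}^2\ge\exp\big(-2\ell\gamma^{2K+4m}\big)>\exp\big(-e^{\,5-2D+2K/m}\big).$$

The bounds on $D_0$ and $D_K$ are strict, so both persist for small $\tau>0$. By Step 4, the matrices $\Delta_0,\dots,\Delta_K$ are then exactly those produced by the greedy algorithm with node 1 as its root. ∎
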